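\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\risk}{\mathfrak R}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}

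\title{Estimating Hölder functionals of a Lévy measure\\ in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Lévy process of dimension $d\le\infty$ with bounded fourth moments
is observed at a bounded step $\delta$ up to time $T$. We estimate the integral
of a given $\varrho$-Hölder function, $0<\varrho\le1$, supported in the unit
ball, against the canonical measure $\tr(\Sigma)\delta_0+|x|^2\nu$. No Lévy
density and no dependence structure is assumed. We show that the effect of the
dimension saturates. If the characteristic function decays no faster than
$\exp(-r|u|_\infty^\alpha)$, $0<\alpha\le2$, the minimax rate is
\[
T^{-1/2}+(d\wedge\log T)^{\varrho/2}(\delta/\log T)^{\varrho/\alpha},
\]
with constants independent of $d$ and $\delta$. If it decays no faster than
$|u|_\infty^{-\alpha}$ and $\delta$ is fixed, every exponent below
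$\frac12\wedge\frac{\varrho}{4\delta\alpha}$ is attainable uniformly in $d$, and
each larger exponent is unattainable once $d$ is large enough. High dimension
thus doubles the degree of ill-posedness suggested by the characteristic
function. The estimators use signed combinations of translates of the test
function in place of Fourier inversion.
\end{abstract}

\noindent\textbf{Keywords:} Lévy processes, infinite jump activity,
high-dimensional statistics, linear functionals, minimax rates, low-frequency,
high-frequency

\smallskip
\noindent\textbf{MSC 2020:} 62G05, 62C20, 62M05, 60G51

\section{Introduction}

Jump models for large portfolios or for entire price curves are driven by Lévy
processes with many, or infinitely many, components. Such processes are recorded
at discrete times, so an observed increment is the sum of an unknown number of
jumps. The quantities of interest, such as hedge ratios or the exposure to joint
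losses, are typically integrals of a known function against the Lévy measure.
This paper determines how much the dimension of the process costs when such an
integral is estimated.

The law of a Lévy process is given by a volatility $\Sigma$, a drift $\gamma$ and
a Lévy measure $\nu$. Since very small jumps cannot be told apart from Brownian
motion, it is customary to merge $\Sigma$ and $\nu$ into one finite measure. We
use $\mu=\tr(\Sigma)\delta_0+|x|^2\nu$. The process is observed at the times
$\delta,2\delta,\dots,n\delta=T$. The step $\delta$ is fixed in the low-frequency
regime and tends to zero in the high-frequency regime.

In dimension one, the spectral method of \citet{BR06} leads to a detailed theory,
in which the rates are governed by the decay of the characteristic function.
\citet{NR09} consider test functions with Fourier regularity $\varrho$. They
obtain logarithmic rates under exponential decay, the severely ill-posed case.
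Under polynomial decay of order $\alpha$, the mildly ill-posed case, they obtain
the exponent $\frac12\wedge\frac{\varrho}{2\delta\alpha}$. \citet{KR10} allow for
arbitrary sampling frequencies, and functional central limit theorems are due to
\citet{BG03}, \citet{NiR12} and \citet{Coca18}. At high frequency, Fourier
inversion can be avoided, see \citet{DM21}.

For a fixed dimension $d>1$, Lévy copulas are estimated by \citet{BV13} and
\citet{Palmes14}, and information bounds are derived by \citet{Trabs15}.
\citet{BT18} let the dimension grow, but their target is the volatility. Our
starting point is \citet{Steffen23}, who extends the spectral method to
multivariate Lévy densities by means of the Laplacian of the characteristic
exponent. For a process with two independent blocks of components, he bounds the
error uniformly over Hölder test functions of order $\varrho>1$ by
\[
\Big(\frac{\log T}{T}\Big)^{\varrho/(2\varrho+2\delta\alpha+3d/2)}
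\qquad\text{and}\qquad
\Big(\frac{\delta}{\log T}\Big)^{\varrho/\alpha}
\]
in the mildly and the severely ill-posed case, respectively. The first exponent
tends to zero as $d$ grows, and the second bound carries an unspecified constant
depending on $d$. This leaves open whether infinitely active jumps can be
estimated at all when the dimension is large.

We answer this question for a given test function of Hölder order $\varrho\le1$
supported in the unit ball. We keep the decay conditions of \citet{Steffen23},
with constants that do not grow with $d$, and a fourth moment bound. We drop all
assumptions on densities and on the dependence structure. In the severely
ill-posed case we find the minimax rate for every dimension and every bounded
step. The dimension enters through the factor $(d\wedge\log T)^{\varrho/2}$, so it
stops mattering at $d=\log T$. In the mildly ill-posed case with fixed step,
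polynomial rates survive even in infinite dimension, and the minimax exponent
converges to $\frac12\wedge\frac{\varrho}{4\delta\alpha}$ as $d\to\infty$. We are
not aware of earlier rates for infinitely active Lévy measures at low frequency
that are uniform in the dimension.

The spectral bounds involve the volume of a $d$-dimensional set of frequencies.
We work in the state space instead. The inverse of a compound Poisson law is an
alternating convolution series, a standard fact in decompounding, see
\citet[(2.15)]{Coca18}. It can therefore be represented by attaching signs to
observed increments. The signs are unknown, but the effect of any proposed choice
on the test function can be checked on fresh data. This is related to learning
with random features \citep{RR08}. For the exact exponent in the mildly ill-posed
case we describe an approximate inverse by very few increments, an instance of
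sample compression \citep{LW86,Ash20}.

Section~\ref{sec:results} presents the method, the main results and the key
tools. Section~\ref{sec:examples} contains examples, and the proofs are given in
Section~\ref{sec:proofs}.

\section{Estimation method and main results}\label{sec:results}

Let $H=\R^d$ for $d\in\N$ and $H=\ell^2$ for $d=\infty$. We write $|x|$ for the
Euclidean norm and $|x|_\infty=\sup_k|x_k|$. We observe the increments
$Y_k=L_{k\delta}-L_{(k-1)\delta}$, $k=1,\dots,n$, of a square integrable
$H$-valued Lévy process and set $T=n\delta$. The characteristic function of $L_t$
is $\varphi_t=\e^{t\psi}$ with
\[
\psi(u)=\ii\langle\gamma,u\rangle-\tfrac12\langle u,\Sigma u\rangle
+\int\big(\e^{\ii\langle u,x\rangle}-1-\ii\langle u,x\rangle\big)\,\nu(\dd x).
\]
See \citet[Chapter 4]{PZ07} for this formula and the Lévy--Itô decomposition in
Hilbert spaces. Our target is
\[
\mu(f)=\int f\,\dd\mu,\qquad\mu=\tr(\Sigma)\delta_0+|x|^2\nu,
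\]
where $\delta_x$ is the Dirac measure at $x$. A finite signed measure $W$ acts on
bounded functions by $Wg(x)=\int g(x+z)\,W(\dd z)$, and $\|W\|_\TV=|W|(H)$.

From four increments we form
\[
A=\frac{|Y_1-Y_2|^2}{2\delta},\qquad Z=Y_1+Y_2-Y_3-Y_4,\qquad Q=\law(Z).
\]
The formula for the Laplacian of $\psi$ used by \citet{Steffen23} has the
following counterpart in the state space, proved in Section~\ref{sec:identity}:
for every bounded Borel function $g$,
\begin{equation}\label{eq:identity}
\E[A\,g(Z)]=\mu(Qg).
\end{equation}
Hence $\mu(f)$ can be estimated by an empirical mean once we have a function $g$
of moderate size with $Qg\approx f$. We can only check this approximation at
observed points, which are noisy versions of the jumps. For this reason $g$ will
finally be shifted by a small observed copy of $Z$.

Suppose that
\begin{equation}\label{eq:modulus}
|f|\le1,\qquad|f(x)-f(y)|\le\omega(|x-y|)
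\end{equation}
for a concave nondecreasing $\omega\colon[0,\infty)\to[0,2]$. Let $n\ge16$ and
$m=\lfloor n/16\rfloor$. The data provide $m$ copies $(A_i,Z_i)$ of $(A,Z)$ and
three samples $(Z_i')$, $(Z_i'')$, $(s_i)$ of size $m$ from $Q$, all independent.
Let $\widehat Q$ be the empirical measure of $(Z_i')$ and set
\begin{equation}\label{eq:dict1}
g_w=\sum_{k=1}^mw_kf(\cdot+Z_k''),\qquad\|w\|=\sqrt m\,|w|,\qquad w\in\R^m.
\end{equation}
The misfit of $w$ beyond a tolerance $b$ is
\[
\widehat D(w,b)=\frac1m\sum_{i=1}^mA_i\big(|\widehat Qg_w(Z_i)-f(Z_i)|-b\big)_+ .
\]
For $j=1,\dots,m$, let $(\widehat w_j,\widehat b_j)$ minimize the convex function
\[
\widehat V_j(w,b)=b+j^2\big(\widehat D(w,b)+(1+\|w\|)T^{-1/2}\big)
\]
over all $w$ and $b\in[0,1]$. Let $\hat\jmath$ minimize
$\omega(|s_j|)+\widehat V_j(\widehat w_j,\widehat b_j)$. All minimizers are chosen
measurably. The estimator is
\begin{equation}\label{eq:estimator}
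\widehat\mu(f)=\frac1m\sum_{i=1}^mA_i\,g_{\widehat w_{\hat\jmath}}(Z_i+s_{\hat\jmath}).
\end{equation}
It has no tuning parameter and uses no knowledge of the triplet.

\subsection{Convergence rates}

For $R>1$ let $\mathcal C_d(R)$ be the set of triplets $(\Sigma,\gamma,\nu)$ on $H$
with $\int(1+|x|^2)\,\mu(\dd x)\le R$. The mildly and the severely ill-posed
classes are
\begin{align*}
\mathcal D_d(\alpha,R)&=\big\{(\Sigma,\gamma,\nu)\in\mathcal C_d(R):
|\varphi_1(u)|\ge R^{-1}(1+|u|_\infty)^{-\alpha}\text{ for all }u\in H\big\},\\
\mathcal E_d(\alpha,r,R)&=\big\{(\Sigma,\gamma,\nu)\in\mathcal C_d(R):
|\varphi_1(u)|\ge R^{-1}\exp(-r|u|_\infty^\alpha)\text{ for all }u\in H\big\}.
\end{align*}
For $0<\varrho\le1$ let $F_\varrho$ consist of the functions $f\colon H\to\R$ that
vanish outside the unit ball and satisfy $|f(x)-f(y)|\le|x-y|^\varrho$. They are
bounded by one. The minimax risk over a class $\mathcal P$ of triplets is
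\[
\risk(\mathcal P)=\sup_{f\in F_\varrho}\inf\Big\{t>0:\text{ some estimator }
\widehat\theta\text{ satisfies }\sup_{\mathcal P}\P\big(|\widehat\theta-\mu(f)|>t\big)\le\tfrac14\Big\}.
\]
The estimator may depend on $f$.

\begin{thm}\label{thm:main}
Let $0<\varrho\le1$, $R>1$, $0<\delta\le R$, $T\ge3$ and $d\in\N\cup\{\infty\}$.
\begin{enumerate}
\item[(M)] Let $\alpha,\eps>0$ and
$\kappa=\frac12\wedge\frac{\varrho}{4\delta\alpha}$. There are $c,C>0$ and
$d_0\in\N$, depending only on $\alpha,R,\varrho,\delta,\eps$, such that
\[
\risk(\mathcal D_d(\alpha,R))\le C\,T^{-\kappa+\eps}\quad\text{for all }d,
\qquad
\risk(\mathcal D_d(\alpha,R))\ge c\,T^{-\kappa-\eps}\quad\text{for all }d\ge d_0 .
\]
\item[(S)] Let $0<\alpha\le2$ and $r>0$. Up to factors depending only on
$\alpha,r,R,\varrho$,
\[
\risk(\mathcal E_d(\alpha,r,R))\asymp
\frac1{\sqrt T}+(d\wedge\log T)^{\varrho/2}\Big(\frac{\delta}{\log T}\Big)^{\varrho/\alpha}.
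\]
\end{enumerate}
\end{thm}

We first discuss (S) at low frequency. For fixed $d$ the rate has the familiar
order $(\log T)^{-\varrho/\alpha}$, and the constant is of order $d^{\varrho/2}$.
For $d\ge\log T$ the rate is $(\log T)^{-\varrho(1/\alpha-1/2)}$. Thus uniformly
consistent estimation is possible in infinite dimension if and only if
$\alpha<2$. For $\alpha=2$, the only case that admits a Brownian component, it is
possible if and only if $d=o(\log T)$. At high frequency, (S) tells exactly how
small $\delta$ has to be for the parametric rate.

In (M), compare $\kappa$ with the exponent
$\frac12\wedge\frac{\varrho}{2\delta\alpha}$ of \citet{NR09}, whose test functions
are regular in the Fourier sense. For Hölder functions in high dimension,
$\delta\alpha$ is replaced by $2\delta\alpha$, and there is no further loss. The
reason is the following. An increment contains about
$\lambda=\delta\alpha\log(1/h)$ jumps larger than $h$. Adding them damps the
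frequency $1/h$ by $\e^{-\lambda}$, but it damps the parity of the number of jumps
by $\e^{-2\lambda}$. In high dimension a Hölder function can detect this parity
although no character $\e^{\ii\langle u,\cdot\rangle}$ does.

The next result requires no decay condition and shows that the estimator
\eqref{eq:estimator} adapts to the jump activity.

\begin{thm}\label{thm:general}
Let $R>1$, $\eps>0$, $0<\delta\le R$, $n\ge16$, and let $f$ be a Borel function
satisfying \eqref{eq:modulus}. For every $d\le\infty$ and every triplet in
$\mathcal C_d(R)$, with probability at least $1-\eps$,
\[
|\widehat\mu(f)-\mu(f)|\le C\inf_{h>0}\Big\{\omega\Big(\sqrt{\delta\,\mu(|x|\le h)}\Big)
+\frac{\exp\big(16\,\delta\,\nu(|x|>h)\big)}{\sqrt T}\Big\},
\]
where $C$ depends only on $R$ and $\eps$.
\end{thm}

After a preliminary step, this gives the upper bound in (S) for
$d\gtrsim\log T$. For smaller $d$ we use the same estimator with translates on a
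grid. The factor $16$ is harmless in (S) but not in (M). The estimator for (M) is
different: it depends on $\alpha$ and $R$ and involves an exhaustive search.

\begin{rem}\label{rem:uniform}
Taking medians over $O(\log(2M))$ blocks of the data, the upper bounds hold
simultaneously for $M$ test functions with $T/\log(2M)$ in place of $T$. In (S)
with fixed $\delta$, the rate is therefore unchanged for $M\le\exp(\sqrt T)$.
Rounding values on a $t$-net of the unit ball gives an $O(t^\varrho)$-net of
$F_\varrho$ in supremum norm with $\log M\lesssim(3/t)^d\log(3/t)$. Take
$t=(\log T)^{-1/\alpha}$. It follows that, for fixed $\delta$, large $T$ and
$d\le c\log T/\log\log T$ with small $c>0$, the rate in (S) is also minimax when
the supremum over $f$ is taken inside the probability.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} does not contain the bounds of \citet{Steffen23}, which
hold simultaneously for all test functions of order $\varrho>1$. We do not
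determine the rates for $\varrho>1$, nor the exponent in (M) for each fixed $d$.
Our lower bounds use discrete Lévy measures and so do not apply to classes with
densities.
\end{rem}

\subsection{An oracle inequality and the activity of the jumps}

Besides \eqref{eq:dict1} we use, for deterministic points $z_1,\dots,z_M\in H$,
\begin{equation}\label{eq:dict2}
g_w=\sum_{k=1}^Mw_kf(\cdot+z_k),\qquad\|w\|=\sqrt{2\log(2M)}\sum_{k=1}^M|w_k| .
\end{equation}
In both cases let $D(w,b)=\E[A(|Qg_w(Z)-f(Z)|-b)_+]$, where the expectation is
only over a fresh copy of $(A,Z)$.

\begin{prop}\label{prop:oracle}
Under the assumptions of Theorem~\ref{thm:general}, let $\widehat\mu(f)$ be based
on \eqref{eq:dict1} or \eqref{eq:dict2}. With probability at least $1-\eps$,
simultaneously for all $w$, all $b\ge0$ and all $j\le m$,
\[
|\widehat\mu(f)-\mu(f)|\le C\Big(\omega(|s_j|)+b+j^2\big(D(w,b)+(1+\|w\|)T^{-1/2}\big)\Big),
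\]
where $C$ depends only on $R$ and $\eps$.
\end{prop}

As the bound is simultaneous in $w$, we may insert weights that depend on the
unobserved jumps. The decay conditions enter the upper bounds only through the
following consequences, which do not refer to a basis of $H$.

\begin{lem}\label{lem:activity}
Let $d\le\infty$ and $0<h\le1$.
\begin{enumerate}
\item[(M)] On $\mathcal D_d(\alpha,R)$ we have $\Sigma=0$. For each
$\alpha'>\alpha$ there is $C=C(\alpha,\alpha',R)$ such that
$\nu(|x|>h)\le\alpha'\log(1/h)+C$.
\item[(S)] On $\mathcal E_d(\alpha,r,R)$ we have
$h^{-2}\mu(|x|\le h)+\nu(|x|>h)\le8(r+\log R)h^{-\alpha}$.
\end{enumerate}
\end{lem}

\section{Examples}\label{sec:examples}

Fixing $\alpha,r,R$ as $d$ grows bounds the total variance and the total activity
of the process. The following models satisfy such bounds.

Subordinate a Brownian motion with a diagonal covariance $V$ of trace one by a
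gamma process with shape parameter $a$ and unit scale. The resulting variance
gamma process has dependent components and
$\varphi_1(u)=(1+\langle u,Vu\rangle/2)^{-a}$. It lies in $\mathcal D_d(2a,R)$ for
all $d\le\infty$, with $R$ depending only on $a$. For $f\in F_1$ and fixed
$\delta$, every exponent below $\frac12\wedge\frac1{8\delta a}$ is attainable
without knowledge of the model.

Next, take $d$ independent copies of a tempered $\alpha$-stable process, scaled by
$d^{-1/\alpha}$. Add an independent compound Poisson process of common jumps with
bounded intensity and bounded fourth moment. The sum lies in
$\mathcal E_d(\alpha,r,R)$ with $r,R$ independent of $d$, whichever components the
common jumps affect. For $\alpha=\varrho=1$ and fixed $\delta$, the error is at
most of order $\sqrt d/\log T$ and never exceeds the order $1/\sqrt{\log T}$.

\section{Proofs}\label{sec:proofs}

Constants hidden in $\lesssim$ depend only on the parameters named in the statement
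being proved. They never depend on $d$, $n$, $f$ or the triplet. Products and
exponentials of measures are taken with respect to convolution, and a scalar $a$
stands for $a\delta_0$. The upper bounds of Theorem~\ref{thm:main} only need to be
proved for large $T$, since $|\mu(f)|\le R$.

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $h>0$ that attains the infimum up to a factor two. By the Lévy--Itô
decomposition, $Z=B+S$ with independent symmetric summands. Here $B$ is the signed
sum of the $\mathsf n$ jumps of norm larger than $h$ in the four increments, and
\[
\mathsf n\sim\Poi(\lambda),\qquad\lambda=4\delta\nu(|x|>h),\qquad
\sigma^2:=\E|S|^2=4\delta\mu(|x|\le h).
\]
If $\pi$ is the Lévy measure of $B$, then $\law(B)=\e^{\pi-\lambda}$ and
$\E[(-1)^{\mathsf n}\delta_B]=\e^{-\pi-\lambda}$. Therefore
\begin{equation}\label{eq:parity}
\e^{2\lambda}\,\E[(-1)^{\mathsf n}\delta_B]\ast\law(B)=\delta_0 .
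\end{equation}
Let $\mathsf n_k$ be the number of large jumps in $Z_k''$ and put
$w_k=m^{-1}\e^{2\lambda}(-1)^{\mathsf n_k}$, so that $\|w\|=\e^{2\lambda}$. For each
$x$, $Qg_w(x)$ is the average of $m$ i.i.d.\ variables bounded by $\e^{2\lambda}$.
By \eqref{eq:parity} their mean is $\E f(x+S+S')$, where $S'$ is an independent copy
of $S$. By concavity of $\omega$, this mean is within $b:=2\omega(\sigma)$ of $f(x)$.
Hence $\E D(w,b)\le R\,\e^{2\lambda}m^{-1/2}\lesssim\e^{2\lambda}T^{-1/2}$, since
$T\le32Rm$.

Moreover, $\P(|Z|\le2\sigma)\ge\frac34\e^{-\lambda}$. Let
$J=\lceil2\log(1+3/\eps)\e^\lambda\rceil$. If $J\le m$, then with probability at
least $1-\eps/3$ some $j\le J$ has $|s_j|\le2\sigma$. Markov's inequality and
Proposition~\ref{prop:oracle} give, with probability at least $1-\eps$,
\[
|\widehat\mu(f)-\mu(f)|\lesssim\omega(\sigma)+\e^{4\lambda}T^{-1/2}.
\]
If $J>m$, then $\e^{4\lambda}T^{-1/2}\gtrsim1$, and the same bound follows from the
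choice $(w,b,j)=(0,1,1)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main} (S)}

Let $\Lambda=c\log T$ for a small $c>0$ chosen below, and define $h$ by
$32(r+\log R)\delta h^{-\alpha}=\Lambda$. For large $T$ we have $\Lambda\ge1$ and
$h\le1$. With the notation of the previous proof, Lemma~\ref{lem:activity} gives
$\lambda\le\Lambda$ and $\sigma^2\le h^2\Lambda$. In this subsection, $C$ denotes
universal constants.

\subsubsection{Reducing the size of the test function}

The first half of the data provides $m_0\asymp n$ copies $(A_i^0,Z_i^0)$ of $(A,Z)$.
Put $f_0=m_0^{-1}\sum_if(\cdot+Z_i^0)$. By \eqref{eq:identity} and
\eqref{eq:Amoments} below, $\mu(f_0)$ and the statistic
$m_0^{-1}\sum_iA_i^0f(Z_i^0)$ both have mean $\mu(Qf)$ and variance $O(1/T)$. So
$\mu(f_0)$ is estimated at the rate $T^{-1/2}$. Further,
\[
|f-f_0|\le\Phi:=\delta^{\varrho/2}+\frac1{m_0}\sum_i|Z_i^0|^\varrho,
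\qquad\E\Phi\lesssim\delta^{\varrho/2}.
\]
The function $\tilde f=(f-f_0)/\Phi$ satisfies \eqref{eq:modulus} with
$\omega(t)=2\wedge(2t^\varrho/\Phi)$. We estimate $\mu(f-f_0)$ by
$\Phi\widehat\mu(\tilde f)$, computed from the second half of the data. We claim
that, with probability at least $3/4$, the total error is at most a constant times
\begin{equation}\label{eq:Sclaim}
T^{-1/2}+\big(h\sqrt{d\wedge\Lambda}\big)^\varrho
+\e^{C\Lambda}\big(T^{-1}+\delta^{\varrho/2}T^{-1/2}\log T\big).
\end{equation}
This implies the assertion. Indeed, the first two terms are of the required order.
Choose $c$ with $\e^{C\Lambda}\log T\lesssim T^{\alpha/12}$. If
$\delta^{\varrho/2}\le T^{-\alpha/12}$, the last term is $O(T^{-1/2})$. Otherwise
$\delta^{\varrho/\alpha}\ge T^{-1/6}$, and the last term, which is $O(T^{-1/3})$, is
dominated by the second.

For $d>\Lambda$, the bound \eqref{eq:Sclaim} follows from Theorem~\ref{thm:general},
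applied conditionally on the first half, and Markov's inequality.

\subsubsection{Controlling the small jumps for $d\le\Lambda$}

In this range the small jumps can be partly inverted as well. The following lemma
is proved in Section~\ref{sec:kernel}.

\begin{lem}\label{lem:kernel}
Let $1\le d\le\Lambda$. Let $S$ be a symmetric infinitely divisible vector in $\R^d$
with $\E|S|^2\le\Lambda$ and Lévy measure supported in the unit ball. There is a
signed measure $k$ with $\int(1+|x|)\,|k|(\dd x)\le\e^{C\Lambda}$ such that
$k\ast\law(S)$ is a probability measure with second moment at most $18d$.
\end{lem}

Apply the lemma to $S/h$, scale the resulting measure by $h$, and convolve it with
$\e^{2\lambda}\E[(-1)^{\mathsf n}\delta_B]$. Call the result $W$. As
$\E|B|^2\le4\delta R$, we have $\int(1+|x|)\,|W|(\dd x)\lesssim\e^{C\Lambda}$. By
\eqref{eq:parity}, $W\ast Q$ is a probability measure with second moment at most
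$18dh^2$.

We use \eqref{eq:dict2} with a $T^{-1/\varrho}$-net of the ball of radius $T$. It can
be chosen with $\log(2M)\lesssim d\log T\lesssim(\log T)^2$. Define $w$ by discarding
the mass of $W$ outside this ball and moving the rest to the nearest points of the
net. Then $\|w\|\lesssim\e^{C\Lambda}\log T$. With $g_w$ built from $\tilde f$, the
number $b=\sup_x|Qg_w(x)-\tilde f(x)|$ satisfies
\[
D(w,b)=0,\qquad\Phi b\lesssim(h\sqrt d)^\varrho+\e^{C\Lambda}(1+\Phi)/T .
\]

It remains to find a small shift. Write $S=S_1-S_2$ with i.i.d.\ centered $S_1,S_2$.
Then $\P(|S_1|\le h\sqrt\Lambda)\ge1/2$. The ball of radius $h\sqrt\Lambda$ can be
partitioned into at most $(3\sqrt{\Lambda/d})^d\le\e^{2\Lambda}$ sets of diameter at
most $2h\sqrt d$. By the Cauchy--Schwarz inequality, $S_1$ and $S_2$ fall into the
same set with probability at least $\e^{-2\Lambda}/4$. Hence
$\P(|Z|\le2h\sqrt d)\ge\e^{-3\Lambda}/4$. With probability at least $0.99$, some
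$j\le\lceil20\e^{3\Lambda}\rceil\le m$ therefore has $|s_j|\le2h\sqrt d$. Now
Proposition~\ref{prop:oracle} yields \eqref{eq:Sclaim}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main} (M)}\label{sec:M}

Fix $\beta>(\delta\alpha)\vee(\varrho/2)$ and an integer $K>1/\varrho$. Set
\[
q=n^{-1/(4\beta K+6)},\qquad h_l=q^l,\qquad h=h_K,\qquad
\eta=h^\varrho/q,\qquad M=q\,h^\varrho\sqrt n .
\]
Then $q\ge n^{-1/6}$ and
\begin{equation}\label{eq:scales}
h^{-2\beta}=q^3\sqrt n,\qquad M=q^{-2}h^{\varrho-2\beta}\ge1 .
\end{equation}
We construct an estimator with error $O(\eta)$ with high probability. Here and
below this means with probability tending to one, uniformly in $d$, $f$ and the
triplet. This suffices, because $\eta=n^{-(\varrho K-1)/(4\beta K+6)}$ and the
exponent is arbitrarily close to $\kappa$ for suitable $\beta$ and $K$. We write
$a\preceq b$ if $a\lesssim(\log n)^Cb$ for some constant $C$. Note that
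$a\preceq qb$ implies $a=o(b)$.

By Lemma~\ref{lem:activity}, $\Sigma=0$, and for a known constant $C_0$,
\begin{equation}\label{eq:Lambda}
1+\delta\nu(|x|>t)\le\Lambda(t):=\beta\log(1/t)+C_0,\qquad0<t\le1 .
\end{equation}
It follows that $\int_{|x|\le t}|x|\,\nu(\dd x)\lesssim t\log(\e/t)$ and
$\int|x|\,\nu(\dd x)\lesssim1$. An increment $Y$ is thus the sum of a constant
$\gamma_0$ and its jumps. Let $P=\law(Y)$, let $V$ be the sum of the norms of the
jumps, and let $S_t$ be the sum of the jumps of norm at most $t$. The sum of the
norms of the jumps in a set $U$ has the cumulants $\delta\int_U|x|^k\nu(\dd x)$.
Hence, for each fixed $p\ge1$,
\begin{equation}\label{eq:smalljumps}
\E V^4\lesssim1,\qquad(\E|S_t|^p)^{1/p}\lesssim t\log(\e/t).
\end{equation}
Mecke's formula \citep[Theorem 4.1]{LP18} states here that
$\E\sum_xg(x,Y)=\delta\int\E g(x,Y+x)\,\nu(\dd x)$, where the sum runs over the jumps
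of $Y$. For an independent copy $Y'$ of $Y$ and a bounded Borel map
$G\colon H\to H$ it gives
\begin{equation}\label{eq:firstorder}
\delta^{-1}\E\langle Y-Y',G(Y)\rangle=\int\langle x,PG(x)-PG(0)\rangle\,\nu(\dd x).
\end{equation}
Unlike \eqref{eq:identity}, this involves the noise of only one increment. Put
$F(x)=xf(x)$. Then
\[
|F|\le1,\qquad|F(x)-F(y)|\le2|x-y|^\varrho,\qquad
\mu(f)=\int\langle x,F(x)-F(0)\rangle\,\nu(\dd x).
\]
Split the data into $2K+7$ blocks of size $m=\lfloor n/(2K+7)\rfloor$. The main
step, proved in Section~\ref{sec:list}, produces a short list that contains an
approximate solution of $PG=F$.

\begin{lem}\label{lem:list}
From the first $2K$ blocks one can compute a finite list $\mathcal L$ of continuous
maps $H\to H$, each bounded by $M$, with $\log|\mathcal L|\preceq q^{-2}$ and the
following property. On an extension of the probability space there is a random map
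$G^*$, bounded by $M$ and independent of the other blocks, such that
$G^*\in\mathcal L$ with high probability and
\[
\sup_{x\in H}\P\big(|PG^*(x)-F(x)|>\eta\big)\preceq n^{-3/2}.
\]
\end{lem}

Each of the next three steps uses fresh blocks. We argue conditionally on the
blocks used before.

\subsubsection{Selecting a candidate}

By \eqref{eq:scales}--\eqref{eq:smalljumps}, for large $n$ the ball of radius
$h/(2q)$ around $\gamma_0$ has $P$-mass at least
$p_0=\e^{-\Lambda(h)}/2\asymp h^\beta\ge n^{-1/4}$. Among the points of one block,
choose a center $z$ whose ball of radius $h/q$ contains the most points of a second
block. With high probability some candidate center is within $h/(2q)$ of $\gamma_0$.
Hoeffding's inequality and a union bound then give, with high probability,
\begin{equation}\label{eq:center}
P(\{y:|y-z|\le h/q\})\ge p_0/2 .
\end{equation}

Subtract $z$ from the points of a third block to obtain $X_1,\dots,X_m$. Let
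$\widehat P$ be the empirical measure of a fourth block. Let $\widehat G$ minimize
$\max_i|\widehat PG(X_i)-F(X_i)|$ over $G\in\mathcal L$, and put $e=P\widehat G-F$.
For fixed $G$ and $x$, the variable $|(\widehat P-P)G(x)|$ has mean at most
$M/\sqrt m$ and changes by at most $2M/m$ if one observation is changed. The bounded
differences inequality and a union bound give, with high probability,
\[
\max_{G\in\mathcal L}\max_{i\le m}|(\widehat P-P)G(X_i)|\preceq Mq^{-1}n^{-1/2}=q\eta .
\]
Comparing $\widehat G$ with $G^*$, we get $\max_i|e(X_i)|\le2\eta$ with high
probability. A fixed set of $P$-mass at least $t$ is missed by the third block with
probability at most $\e^{-mt}$. A union bound over $\mathcal L$ therefore shows that,
with high probability,
\begin{equation}\label{eq:bad}
\mathcal B=\{y:|e(y-z)|>2\eta\}\qquad\text{satisfies}\qquad
P(\mathcal B)\le\frac{\log(n|\mathcal L|)}m\preceq\frac1{q^2n}.
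\end{equation}

\subsubsection{Controlling the residual at the jumps}

Let $y_1,\dots,y_J$ be points of a fifth block, where
$J=\lceil h^{-\beta}/q\rceil\asymp q^{1/2}n^{1/4}$. Let $s$ be the shortest of the
vectors $y_j-z$. By \eqref{eq:center}, $|s|\le h/q$ with high probability, and then
$|s|^\varrho\le\eta$. Mecke's formula and Hölder's inequality give, for each $j$,
\[
\E\int|x|\big(\one_{\mathcal B}(y_j+x)+\one_{\mathcal B}(y_j)\big)\,\nu(\dd x)
=\frac{\E[V\one_{\mathcal B}(Y)]+\E[V]P(\mathcal B)}\delta\lesssim P(\mathcal B)^{3/4}.
\]
We have $|e|\le2\eta+2M\one_{\mathcal B}(\cdot+z)$, and by \eqref{eq:bad},
\[
MJP(\mathcal B)^{3/4}\preceq qh^\varrho n^{1/2}\cdot q^{1/2}n^{1/4}\cdot q^{-3/2}n^{-3/4}=q\eta .
\]
Summing over $j\le J$ and using Markov's inequality, we conclude that with high
probability
\begin{equation}\label{eq:residual}
\int|x|\big(|e(x+s)|+|e(s)|\big)\,\nu(\dd x)\lesssim\eta .
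\end{equation}

\subsubsection{Controlling the stochastic error and the bias}

With the last two blocks $(Y_i)$ and $(Y_i')$ define
\[
\widehat\theta=\frac1{m\delta}\sum_{i=1}^m\langle Y_i-Y_i',\widehat G(Y_i+s)\rangle .
\]
Its conditional variance is $O(M^2/n)=O(q^4\eta^2)$. By \eqref{eq:firstorder}, its
conditional mean is $\int\langle x,P\widehat G(x+s)-P\widehat G(s)\rangle\,\nu(\dd x)$.
This differs from $\mu(f)$ by at most the left-hand side of \eqref{eq:residual} plus
$4|s|^\varrho\int|x|\,\nu(\dd x)$. Hence $|\widehat\theta-\mu(f)|\lesssim\eta$ with
high probability. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

Let $\mathcal P$ be either of the two classes. Let $e_1,e_2,\dots$ be the standard
basis and $x_0=e_1/2$. For a nonempty set
$\mathcal S\subseteq\{x:|x-x_0|\le1/8\}$ and $0<t\le1/8$, the function
\[
f_{\mathcal S,t}=\big(t^\varrho-\dist(\cdot,\mathcal S)^\varrho\big)_+
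\]
belongs to $F_\varrho$. Let $\mathsf H$ denote the Hellinger distance, that is, the
$L^2$-distance between square roots of densities.

\begin{lem}\label{lem:twopoint}
Let $\nu_0$ be a finite Lévy measure with $\int(|x|^2+|x|^4)\,\dd\nu_0\le1$ whose
compound Poisson process satisfies the decay condition of $\mathcal P$ with $1$ in
place of $R$. Let $P_0$ be the law of this process at time $\delta$. Let $m_0,m_1$
be probability measures with $\int|x|^4\,\dd m_i\le1$ and
$\mathsf H^2(P_0\ast m_0,P_0\ast m_1)\le9/T$. Then, for all $f\in F_\varrho$,
\[
\risk(\mathcal P)\ge c(R)\,\Big|\int f(x)|x|^2\,(m_1-m_0)(\dd x)\Big|,\qquad c(R)>0.
\]
\end{lem}

\begin{proof}
For small $a=a(R)>0$, the compound Poisson processes with jump measures
$\nu_0+am_i$ belong to $\mathcal P$. Their increments have the laws
$\E[P_0\ast m_i^{\ast J}]$ with $J\sim\Poi(a\delta)$. Convolution contracts
$\mathsf H$, so the triangle inequality gives
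$\mathsf H(P_0\ast m_0^{\ast j},P_0\ast m_1^{\ast j})\le3j/\sqrt T$. Now $\mathsf H^2$
is convex, and subadditive over products. The squared distance between the laws of
the two samples is thus at most $9n\E[J^2]/T\le9a(1+aR)<1/4$ for small $a$. The
probabilities of any event then differ by less than $1/2$. Hence no estimator can
fall into each of two disjoint intervals with probability at least $3/4$ under the
respective law.
\end{proof}

Take $\nu_0=0$, $f=f_{\{x_0\},1/8}$ and
$m_i=\frac12(1+iT^{-1/2})\delta_{x_0}+\frac12(1-iT^{-1/2})\delta_{-x_0}$ for $i=0,1$.
This gives $\risk(\mathcal P)\gtrsim T^{-1/2}$ for both classes.

\subsubsection{The severely ill-posed case}

We use the principle that noise quickly smooths a code with large dual distance;
see \citet{DDRT23} for an account. Let
\[
d'=d\wedge\lfloor\log T\rfloor,\qquad\Lambda=20\log T,\qquad\lambda=\Lambda/d',\qquad
h=(c_1\delta/\Lambda)^{1/\alpha},\qquad\nu_0=\frac\lambda\delta\sum_{l=1}^{d'}\delta_{he_l},
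\]
where $c_1>0$ is small. Then $h\le1$ and $h^2\Lambda\le c_1R$. Since
$1-\cos t\le2|t|^\alpha$, we have
$\int(1-\cos\langle u,x\rangle)\,\nu_0(\dd x)\le2c_1|u|_\infty^\alpha$. Also
$\int(|x|^2+|x|^4)\,\dd\nu_0\le2c_1$. So $\nu_0$ satisfies the assumptions of
Lemma~\ref{lem:twopoint}.

As in the Gilbert--Varshamov bound, let $\mathcal G$ be a maximal linear subspace of
$\mathbb F_2^{d'}$ whose nonzero elements have weight larger than $d'/10$. A Hamming
ball of radius $d'/10$ has $v\le2^{0.47d'}$ points. By maximality,
$|\mathcal G|v\ge2^{d'}$, so $|\mathcal G^\perp|\le v$. As $v^2<2^{d'}$, some $y$ has
Hamming distance larger than $d'/10$ from $\mathcal G^\perp$.

Let $k,k'\in\N_0^{d'}$ be independent with i.i.d.\ $\Poi(\lambda)$ coordinates, so
that $P_0=\law(hk')$. For $i=0,1$, let $\P_i$ be the conditional probability given
that $k$ modulo $2$ lies in $\mathcal G^\perp+iy$. Let $m_i$ be the law of
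$x_0+h(k-\E k)$ under $\P_i$, where $\E$ is the unconditional expectation. The
supports of $m_0$ and $m_1$ are at least $t=h\sqrt{d'/10}$ apart.

The density of $\P_i$ is proportional to $\sum_{a\in\mathcal G}(-1)^{a\cdot(k+iy)}$.
Given $k+k'$, the coordinates of $k$ are independent binomial variables with success
probability $1/2$. Hence $\E[(-1)^{a\cdot k}\mid k+k']$ is the indicator that $k+k'$
vanishes on the support of $a$. For $a\in\mathcal G\setminus\{0\}$ its $L^2$-norm is
at most $\e^{-\Lambda/10}=T^{-2}$. Since $|\mathcal G|\le T$, the law of $k+k'$ under
$\P_i$ has a density $(1+\xi_i)/(1+\E\xi_i)$ with $\|\xi_i\|_{L^2}\le1/T$ with respect
to its unconditional law. This density is within $3/(2T)$ of $1$ in $L^2$. It
follows that $\mathsf H(P_0\ast m_0,P_0\ast m_1)\le3/T$.

By the inequalities of Jensen and Cauchy--Schwarz, and because $\lambda\ge1$,
\[
\int|x-x_0|^4\,\dd m_i\le h^4\E_i|k+k'-2\E k|^4
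\le2h^4\big(\E|k+k'-2\E k|^8\big)^{1/2}\le Ch^4\Lambda^2\le C(c_1R)^2
\]
with a universal $C$. Let $\mathcal S$ be the part of the support of $m_1$ within
distance $1/8$ of $x_0$. For small $c_1$ we get $\int|x|^4\,\dd m_i\le1$,
$m_1(\mathcal S)\ge1/2$ and $t\le1/8$. The nonnegative function $f_{\mathcal S,t}$
equals $t^\varrho$ on $\mathcal S$ and vanishes on the support of $m_0$. So
Lemma~\ref{lem:twopoint} gives
$\risk(\mathcal P)\gtrsim t^\varrho\asymp(d\wedge\log T)^{\varrho/2}(\delta/\log T)^{\varrho/\alpha}$.
\qed

\subsubsection{The mildly ill-posed case}

In view of the bound $T^{-1/2}$, it suffices to prove
$\risk(\mathcal P)\gtrsim T^{-\varrho/(4\delta\alpha)-\eps}$ for large $T$ and
$\eps<1/2$. Choose $0<\alpha_2<\alpha_1<\alpha$ with
$\varrho/(4\delta\alpha_2)\le\varrho/(4\delta\alpha)+\eps/2$, and $t>1$ with
$\alpha_1t/(1+t)>\alpha_2$. We will fix a large integer $N$ and then a large $d_0$,
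neither depending on $T$. Put
\[
b=3N,\qquad\lambda=\delta\alpha_1\log b,\qquad
K=\Big\lceil\frac{\log T}{4\delta\alpha_2\log b}\Big\rceil,\qquad
r_l=b^{-l-1},\qquad h=r_K .
\]
Let $\xi=e_I-e_{I'}$, where $(I,I')$ is a uniform pair of distinct indices in
$\{1,\dots,d_0\}$, and set
\[
\nu_0=\alpha_1\log b\sum_{l=1}^K\law(r_l\xi).
\]
The characteristic function of $\xi$ is almost nonnegative:
\[
\E\cos\langle u,\xi\rangle=\frac{|\sum_{j\le d_0}\e^{\ii u_j}|^2-d_0}{d_0(d_0-1)}\ge-\frac1{d_0-1}.
\]
Also $1-\cos\langle u,\xi\rangle\le2|u|_\infty^2$. If $\alpha_1d_0/(d_0-1)\le\alpha$,
it follows that
\[
\int(1-\cos\langle u,x\rangle)\,\nu_0(\dd x)
\le\alpha\int_0^{1/b}\big(1\wedge2s^2|u|_\infty^2\big)\frac{\dd s}s
\le\alpha\log(1+|u|_\infty).
\]
In the last step we used $\int_0^v(1\wedge s^2)s^{-1}\dd s\le\log(1+2v)$ and $b\ge3$.
The moment condition of Lemma~\ref{lem:twopoint} on $\nu_0$ holds for large $N$.

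Let $k'\sim\Poi(\lambda)$, and let $k$ be an independent $\Poi(t\lambda)$ variable
conditioned on $k\le N$. We claim that, for large $N$,
\begin{equation}\label{eq:chi}
\chi:=\E\big[\E[(-1)^k\mid k+k']^2\big]\le b^{-4\delta\alpha_2}.
\end{equation}
Without the conditioning, the inner expectation is $(\frac{1-t}{1+t})^{k+k'}$, and
$\chi$ would equal $\e^{-4t\lambda/(1+t)}$. In general $\chi=\sum_ja_j^2/p_j$ with
$a_j=\E[(-1)^k\one_{\{k+k'=j\}}]$ and $p_j=\P(k+k'=j)$. On the cone $|a|\le p$ the
partial derivatives of $a^2/p$ are bounded by $2$ and $1$. With
$\tau=\P(\Poi(t\lambda)>N)\le\e^{2t\lambda-N}$ we therefore have
$\chi\le(\e^{-4t\lambda/(1+t)}+3\tau)/(1-\tau)$. As $\lambda=O(\log N)$, this proves
\eqref{eq:chi}.

Let $(k_l,k_l')_{l\le K}$ be independent copies of $(k,k')$, and let $\zeta_l$ be a sum
of $k_l$ fresh copies of $\xi$. Put
\[
X=x_0+\sum_{l=1}^Kr_l\zeta_l,\qquad\Pi=(-1)^{k_1+\dots+k_K}.
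\]
Then $X\in x_0+h\Z^{d_0}$ and $|X-x_0|\le1/b\le1/8$. Let $m_0$ be the law of $X$ and
$m_1$ its conditional law given $\Pi=1$. The conditioning has the density
$(1+\Pi)/(1+\E\Pi)$, and $(\E\Pi)^2\le\chi^K\le1/T$. The measures $P_0\ast m_0$ and
$P_0\ast m_1$ arise from the unconditional and the conditional law of
$(k_l+k_l')_{l\le K}$ through the same Markov kernel. Bounding $\mathsf H^2$ by the
chi-square divergence, we find
\[
\mathsf H^2(P_0\ast m_0,P_0\ast m_1)\le\frac{\chi^K}{(1+\E\Pi)^2}\le\frac9T .
\]

On the other hand, $X$ carries much information on $\Pi$. Since
$|\zeta_l|_\infty\le N<b/2$, it determines all the $\zeta_l$. With probability at
least $1-2N^2/d_0$, the summands of $\zeta_l$ use disjoint coordinates. Then $k_l$ is
half the $\ell^1$-norm of $\zeta_l$. Guessing each $k_l$ in this way defines a
function $g$ with values $\pm1$ and
\[
\E[\Pi g(X)]\ge(1-4N^2/d_0)^K\ge T^{-\eps/2}
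\]
for large $d_0$ and $T$. Hence
$\|m_1-m_0\|_\TV\ge(T^{-\eps/2}-T^{-1/2})/2\gtrsim T^{-\eps/2}$. Let
$\mathcal S=\{x:m_1(\{x\})>m_0(\{x\})\}$. On $x_0+h\Z^{d_0}$ we have
$f_{\mathcal S,h}=h^\varrho\one_{\mathcal S}$. So Lemma~\ref{lem:twopoint} gives
$\risk(\mathcal P)\gtrsim h^\varrho T^{-\eps/2}$. Since
$h\ge b^{-2}T^{-1/(4\delta\alpha_2)}$, this completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{Remaining proofs}

\subsubsection{Proof of \eqref{eq:identity} and of Proposition~\ref{prop:oracle}}\label{sec:identity}

For $u,v\in H$ and $\varphi=\varphi_\delta$,
\begin{align*}
\E\big[\langle v,Y_1-Y_2\rangle^2\e^{\ii\langle u,Y_1+Y_2\rangle}\big]
&=-2\big(\varphi\,\partial_v^2\varphi-(\partial_v\varphi)^2\big)(u)\\
&=2\delta\varphi(u)^2\Big(\langle v,\Sigma v\rangle+\int\langle v,x\rangle^2\e^{\ii\langle u,x\rangle}\nu(\dd x)\Big).
\end{align*}
Sum over an orthonormal basis and multiply by $\varphi(-u)^2/(2\delta)$. This shows
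that the finite measures $\E[A\delta_Z]$ and $\mu\ast Q$ have the same Fourier
transform, which is \eqref{eq:identity}. Expressing the fourth moment of the centered
vector $Y_1-Y_2$ by cumulants gives
$\E|Y_1-Y_2|^4\le3(2\delta R)^2+2\delta R$. Thus
\begin{equation}\label{eq:Amoments}
\E A\le R,\qquad\E A^2\lesssim1/\delta .
\end{equation}

For the proposition, condition on $(Z_k'')$. Let $\epsilon_i$ be independent random
signs and let $c_{ik}$ be real numbers with $|c_{ik}|\le a_i$. Both norms satisfy
\begin{equation}\label{eq:rademacher}
\E\sup_{\|w\|\le1}\Big|\sum_{i,k}\epsilon_ic_{ik}w_k\Big|\le\Big(\sum_ia_i^2\Big)^{1/2}.
\end{equation}
For \eqref{eq:dict1} this follows from the Cauchy--Schwarz inequality. For
\eqref{eq:dict2} it is the maximal inequality for sub-Gaussian variables. Put
$e_j=Qg_{\widehat w_j}-f$. We show that, with probability at least $1-\eps$, for all
$w$, all $b\in[0,1]$ and all $j\le m$,
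\begin{align}
|\widehat D(w,b)-D(w,b)|&\lesssim(1+\|w\|)T^{-1/2},\label{eq:dev1}\\
\Big|\frac1m\sum_iA_ig_w(Z_i+s_j)-\int Qg_w(x+s_j)\,\mu(\dd x)\Big|&\lesssim j^2\|w\|T^{-1/2},\label{eq:dev2}\\
\int\big(|e_j(x+s_j)|-\widehat b_j\big)_+\,\mu(\dd x)&\lesssim j^2D(\widehat w_j,\widehat b_j).\label{eq:dev3}
\end{align}

By symmetrization and \eqref{eq:rademacher},
$\E\sup_{\|w\|\le1}|(\widehat Q-Q)g_w(x)|\le2m^{-1/2}$ for each $x$. So replacing
$\widehat Q$ by $Q$ changes $\widehat D(w,b)$ by at most $\|w\|$ times a random
variable with mean at most $2Rm^{-1/2}$. Next, $(|t|-b)_+=(t-b)_++(-t-b)_+$. By
positive homogeneity, it remains to bound the deviations of the empirical means of
\[
\big(A\,(Qg_w(Z)+af(Z)+a')\big)_+,\qquad\|w\|,|a|,|a'|\le1 .
\]
The contraction principle \citep[Theorem 4.12]{LT91} removes the positive part from
the symmetrized process at the cost of a factor two. With \eqref{eq:rademacher}, the
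expected supremum is at most $12(\E A^2/m)^{1/2}\lesssim T^{-1/2}$. Markov's
inequality gives \eqref{eq:dev1}.

For fixed $j$, the supremum over $\|w\|\le1$ of the left-hand side of
\eqref{eq:dev2} has mean at most $2(\E A^2/m)^{1/2}$, by \eqref{eq:identity},
symmetrization and \eqref{eq:rademacher}. The pair $(\widehat w_j,\widehat b_j)$ is
independent of $s_j$. So by \eqref{eq:identity}, the left-hand side of
\eqref{eq:dev3} has conditional mean $D(\widehat w_j,\widehat b_j)$. Markov's
inequality and $\sum_jj^{-2}<\infty$ give \eqref{eq:dev2} and \eqref{eq:dev3}.

On this event, with $j=\hat\jmath$,
\begin{align*}
|\widehat\mu(f)-\mu(f)|
&\lesssim j^2\|\widehat w_j\|T^{-1/2}+\int|e_j(x+s_j)|\,\mu(\dd x)+\omega(|s_j|)\\
&\lesssim j^2\|\widehat w_j\|T^{-1/2}+\widehat b_j+j^2D(\widehat w_j,\widehat b_j)+\omega(|s_j|)
\lesssim\omega(|s_j|)+\widehat V_j(\widehat w_j,\widehat b_j).
\end{align*}
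The last expression is the minimum over $(w,b,j)$. One more application of
\eqref{eq:dev1} proves the claim for $b\le1$. For $b>1$ it follows from the choice
$(w,b)=(0,1)$, as $D(0,1)=0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:activity}}

Let $u$ be uniform on $[-1/h,1/h]^d$. The elementary bound
$|\sin t/t|\le(1+t^2/3)^{-1/2}$ yields
$\E\cos\langle u,x\rangle\le(1+|x|^2/(3h^2))^{-1/2}$. Averaging
$-\operatorname{Re}\psi(u)$ gives
\[
\frac{\tr(\Sigma)}{6h^2}+\int\Big(1-\Big(1+\frac{|x|^2}{3h^2}\Big)^{-1/2}\Big)\nu(\dd x)
\le\sup_{|u|_\infty\le1/h}\log\frac1{|\varphi_1(u)|}.
\]
For $d=\infty$, use finitely many coordinates and monotone convergence. The
integrand is at least $\frac18(1\wedge|x|^2/h^2)$, which proves (S). In case (M),
letting $h\to0$ gives $\Sigma=0$. Replacing $h$ by $th$ for a small $t>0$ gives
\[
(1-\sqrt3\,t)\,\nu(|x|>h)\le\alpha\log\big(1+1/(th)\big)+\log R,
\]
and the claim follows. \qed

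\subsubsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:kernel}

Throughout, $C$ is universal, and factors $C^d$ are absorbed into $\e^{C\Lambda}$.
Let $V$ be the covariance of $S$ and $U=(I+(d/\Lambda)V)^{1/2}$, so that
$\tr(U^2)\le2d$. The vector $U^{-1}S$ has covariance at most $(\Lambda/d)I$, and its
Lévy measure $\pi$ is supported in the unit ball. Write its characteristic function
as $\e^{-\Psi}$ with $\Psi$ entire. Consider
\[
\mathcal V=\Big\{v\in\R^d:|v|\le2\sqrt d,\ \int(\cosh\langle v,x\rangle-1)\,\pi(\dd x)\le4\Lambda\Big\}.
\]
This is a symmetric convex body containing the unit ball. For a standard Gaussian
$v$, the integral has mean $\int(\e^{|x|^2/2}-1)\,\pi(\dd x)\le\Lambda$. By Markov's
inequality $\mathcal V$ has Gaussian measure at least $1/2$, so
$\vol(\mathcal V)\ge1$. For real $s,t$ we have
$|1-\cos(s+\ii t)|=\cosh t-\cos s\le\cosh t-1+s^2/2$. It follows that
\[
|\Psi(u+zv)|\le4\Lambda+\frac\Lambda{2d}(16d+4d)=14\Lambda
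\qquad\text{for }|u|\le2\sqrt d,\ v\in\mathcal V,\ z\in\mathbb C,\ |z|\le1 .
\]
Cauchy's estimate gives $|\partial_v^j\e^{\Psi}(u)|\le j!\,\e^{14\Lambda}$ for these
$u$ and $v$.

Let $a(u)=(1-|u|^2/d)_+^p$ with $p=d+3$, and $\chi=a\ast a/\|a\|_{L^2}^2$. Then $\chi$
is supported in the ball of radius $2\sqrt d$. It is the characteristic function of
a rotation invariant law $K$. Evaluating two beta integrals gives
\[
\int|x|^2K(\dd x)=\frac{\|\nabla a\|_{L^2}^2}{\|a\|_{L^2}^2}=\frac{p\,(2p+d/2)}{2p-1}\le9d,
\]
so $K$ has covariance at most $9I$. Cauchy's estimate for the polynomial that defines
$a$ gives $|\partial_v^ja|\le j!\,10^p$ for $v\in\mathcal V$ and $j\le d+2$. Moreover
$\|a\|_{L^1}\le C^d\|a\|_{L^2}^2$, since $a\ge(3/4)^p$ on the ball of radius
$\sqrt d/2$. Hence $|\partial_v^j\chi|\le j!\,C^d$.

Let $k_0$ be the inverse Fourier transform of the real even function
$\chi\e^\Psi$. The support of $\chi$ has volume at most $C^d$. Leibniz's rule and
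integration by parts give $|\langle v,x\rangle|^j|k_0(x)|\le j!\,\e^{C\Lambda}$ for
$v\in\mathcal V$ and $j\le d+2$. In terms of the norm
$|x|_*=\sup_{v\in\mathcal V}\langle v,x\rangle/(d+2)$, this implies
\[
|k_0(x)|\le\e^{C\Lambda}\big(1\wedge|x|_*^{-d-2}\big),\qquad|x|\le(d+2)|x|_* .
\]
The Blaschke--Santaló inequality \citep[Section 10.7]{Schneider14} states that the
product of the volumes of a symmetric convex body and its polar is at most the
squared volume of the Euclidean unit ball, which is at most $(C/d)^d$. Hence
$\vol\{|x|_*\le t\}\le(Ct)^d$, and so $\int(1+|x|)|k_0(x)|\,\dd x\le\e^{C\Lambda}$. By
construction $k_0\ast\law(U^{-1}S)=K$. The image $k$ of $k_0(x)\,\dd x$ under $U$ has
the asserted properties, since $|Ux|\le\sqrt{2d}\,|x|$ and $9\tr(U^2)\le18d$. \qed

\subsubsection{Proof of Lemma~\ref{lem:list}}\label{sec:list}

We use the notation of Section~\ref{sec:M}.

\emph{The list.} Let $N=\lceil q^{-2}\rceil$. At level $l\in\{1,\dots,K\}$ write
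$\Lambda=\Lambda(h_l)$, so that $1\le\Lambda\lesssim\log n$. Given points
$y_0,\dots,y_{4N}$, put $U_i=y_i-y_{N+i}$, $U_i'=y_{2N+i}-y_{3N+i}$ and
\[
W_l=\delta_{-y_0}\exp\Big(\frac1N\sum_{i=1}^N\big(\Lambda^2(\delta_{U_i'}-1)-\Lambda(\delta_{U_i}-1)\big)\Big).
\]
The terms with $U_i$ are meant to invert the jumps larger than $h_l$. The terms with
$U_i'$ add a little smoothing, which is needed because the $U_i$ also contain smaller
jumps. The smoothing factor is a probability measure, so
$\|W_l\|_\TV\le\e^{2\Lambda}\lesssim h_l^{-2\beta}$. With the empirical measure
$\widehat P_l$ of block $K+l$, define
\[
F_0=F,\qquad F_l=(1-\widehat P_lW_l)F_{l-1},\qquad G=\sum_{l=1}^KW_lF_{l-1}.
\]
Finally, project the values of $G$ onto the ball of radius $M$. The list
$\mathcal L$ consists of all maps obtained in this way when, for each $l$, the points
$y_0,\dots,y_{4N}$ are taken from block $l$. Thus
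$\log|\mathcal L|\le K(4N+1)\log m\preceq q^{-2}$.

\emph{A good choice of points.} At level $l$ let $\lambda=\delta\nu(|x|>h_l)$,
$S=S_{h_l}$ and
\[
\pi=\frac\delta\Lambda\,\nu|_{\{|x|>h_l\}}+\Big(1-\frac\lambda\Lambda\Big)\delta_0 .
\]
Then $\pi$ is a probability measure and $P=\law(\gamma_0+S)\,\e^{\Lambda(\pi-1)}$.
Extend block $l$ to an infinite i.i.d.\ sequence by auxiliary increments, and run
through it. Accept an increment with probability $1-\lambda/\Lambda$ if it has no
jump larger than $h_l$, with probability $1/\Lambda$ if it has exactly one, and reject
it otherwise. Let $y_1,\dots,y_N$ be the first accepted increments. They have the law
$\pi\ast\law(\gamma_0+S)$. For the other $3N+1$ points, take the next increments
without jumps larger than $h_l$. They have the law $\law(\gamma_0+S)$. All $4N+1$
points are independent.

Every trial succeeds with probability $\e^{-\lambda}\gtrsim h^\beta$. The expected
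number of trials is $O(q^{-2}h^{-\beta})=O(n^{1/3})$, so with high probability only
block $l$ is used. From now on $W_l$, $F_l$ and $G$ refer to these points, and $G^*$
is the projected version of $G$. Then $G^*\in\mathcal L$ with high probability.

\emph{The effect of one level.} Let $p=8\beta K+12$, so that $q^p=n^{-2}$. For a
bounded random map $g\colon H\to H$ set
\[
\|g\|_p=\sup_x(\E|g(x)|^p)^{1/p},\qquad
[g]_p=\sup_{v\ne0}|v|^{-\varrho}\|g(\cdot+v)-g\|_p .
\]
We use two facts. First, if a random measure $W$ is independent of $g$ and
$\|W\|_\TV\le a$, then $\|Wg\|_p\le a\|g\|_p$, by Minkowski's inequality given $W$.
Second, martingale differences $\xi_i$ in a Hilbert space satisfy
$\|\sum_i\xi_i\|_{L^p}\le C_p(\sum_i\|\xi_i\|_{L^p}^2)^{1/2}$ for $p\ge2$, where $C_p$
depends only on $p$ \citep{Burk88}.

Let $g$ be independent of all variables of level $l$. Let $\sigma$ be the law of the
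difference of two independent copies of $S$. Then $U_i\sim\pi\sigma$ and
$U_i'\sim\sigma$. Adding exponents shows that $PW_l=\Theta\,\Gamma_1E_N$, where
\begin{gather*}
\Theta=\delta_{\gamma_0-y_0}\law(S),\qquad
\Gamma_s=\exp\big(s(\Lambda^2-\Lambda\pi)(\sigma-1)\big),\qquad
E_k=\exp\Big(\frac1N\sum_{i\le k}\Delta_i\Big),\\
\Delta_i=\Lambda^2(\delta_{U_i'}-\sigma)-\Lambda(\delta_{U_i}-\pi\sigma).
\end{gather*}

The $\Delta_i$ are independent and centered, and $\|\Delta_i\|_\TV\le4\Lambda^2$. We
argue as for products of random matrices, compare \citet{HNTW22}. Write
\[
E_kg-g=\frac1N\sum_{i\le k}\Delta_iE_{i-1}g
+\sum_{i\le k}\Big(\e^{\Delta_i/N}-1-\frac{\Delta_i}N\Big)E_{i-1}g .
\]
At each point the first sum is a martingale. With $a=\max_{k\le N}\|E_kg\|_p<\infty$,
the two facts give
$\|E_kg-g\|_p\lesssim(\Lambda^2N^{-1/2}+\Lambda^4N^{-1})a\preceq qa$. Hence
$a\le2\|g\|_p$ for large $n$, and
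\begin{equation}\label{eq:E}
\|(E_N-1)g\|_p\preceq q\|g\|_p .
\end{equation}

To bound $\Gamma_s$, let $\mathsf p_t(j)$ be the $\Poi(t)$ probabilities. Differentiate
the identity
$\sum_j\mathsf p_{t+u}(j)\mathsf p_{t+v}(j)/\mathsf p_t(j)=\e^{uv/t}$ $k$ times in each
of $u$ and $v$ at zero. Together with the Cauchy--Schwarz inequality, this gives the
classical estimate
\[
\big\|(\sigma-1)^k\e^{t(\sigma-1)}\big\|_\TV\le\sum_j|\partial_t^k\mathsf p_t(j)|\le\sqrt{k!}\,t^{-k/2}.
\]
We expand $\exp(-s\Lambda\pi(\sigma-1))$ into its power series and take $t=s\Lambda^2$.
This yields $\|\Gamma_s\|_\TV\le\sum_ks^{k/2}/\sqrt{k!}\le4$ for $0\le s\le1$. Moreover,
\[
\Theta\Gamma_1-1=(\Theta-1)+\Theta\int_0^1\Gamma_s\,\dd s\,(\Lambda^2-\Lambda\pi)(\sigma-1).
\]
By \eqref{eq:smalljumps} and Minkowski's inequality, both $\|(\Theta-1)g\|_p$ and
$\|(\sigma-1)g\|_p$ are $\preceq h_l^\varrho[g]_p$. Therefore
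\begin{equation}\label{eq:Gamma}
\|\Theta\Gamma_1\|_\TV\le4,\qquad\|(\Theta\Gamma_1-1)g\|_p\preceq h_l^\varrho[g]_p .
\end{equation}
Finally, the martingale inequality and \eqref{eq:scales} give
\begin{equation}\label{eq:Phat}
\|(P-\widehat P_l)W_lg\|_p\lesssim n^{-1/2}\|W_lg\|_p\lesssim q^3\|g\|_p .
\end{equation}

\emph{Combining the levels.} We have
\[
1-\widehat P_lW_l=(1-\Theta\Gamma_1)+\Theta\Gamma_1(1-E_N)+(P-\widehat P_l)W_l ,
\]
where $\Theta$ is independent of $E_N$. All these operators commute with
translations. Applying \eqref{eq:E}--\eqref{eq:Phat} to $F_{l-1}$ and to
$F_{l-1}(\cdot+v)-F_{l-1}$, we obtain
\[
\|F_l\|_p\preceq h_l^\varrho[F_{l-1}]_p+q\|F_{l-1}\|_p,\qquad[F_l]_p\preceq[F_{l-1}]_p .
\]
As $K$ is fixed and $q\le q^\varrho$, induction gives $\|F_l\|_p\preceq h_l^\varrho$.
Since $2\beta>\varrho$, it follows that
\[
\|G\|_p\le\sum_l\|W_lF_{l-1}\|_p\preceq\sum_lh_l^{-2\beta}h_{l-1}^\varrho
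\lesssim q^{-1}h^{\varrho-2\beta}=qM .
\]
Telescoping gives $PG-F=\sum_l(P-\widehat P_l)W_lF_{l-1}-F_K$. So by the first
inequality in \eqref{eq:Phat},
\[
\|PG-F\|_p\preceq n^{-1/2}qM+h^\varrho\lesssim q\eta .
\]
The projection has a negligible effect, since
$\sup_x\E|G(x)-G^*(x)|\le M^{1-p}\|G\|_p^p\preceq Mq^p$. As $M/\eta\le\sqrt n$, Markov's
inequality yields
\[
\sup_x\P\big(|PG^*(x)-F(x)|>\eta\big)\preceq q^p(1+M/\eta)\lesssim n^{-3/2},
\]
which completes the proof. \qed

\end{document}
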